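\documentclass[12pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ul}{\underline{u}}
\newcommand{\uu}{\overline{u}}
\title{Two-stage differences in differences\\ when adoption responds to past outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two-stage differences in differences learns period effects from untreated observations. When units adopt the treatment in response to their past outcomes, those observations are a selected sample. I study this problem in short panels with unrestricted treatment effects, assuming that untreated outcomes are additive in unit and period effects and that their shocks are sequentially exogenous. First, I give an explicit recursion for the identified set of average treatment effects. The set is bounded, involves no sensitivity parameter, and is sharp under two conditional moment restrictions. Second, under those restrictions and nondegeneracy and boundedness conditions on variances, the average effect on the treated is point identified if and only if, at every date, some histories make adoption arbitrarily unlikely. Third, I propose a two-stage estimator with no bandwidth or trimming parameter: rank units by a predetermined score, and use as controls those ranked ahead of the first adopter. With bounded second moments, it satisfies a finite-sample error bound under any feedback rule. If the score orders the adoption probabilities correctly, it also attains the minimax rate, whatever their distribution.
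\end{abstract}

\section{Introduction}

Recent difference-in-differences estimators allow the effect of a treatment to vary freely across groups and periods. The two-stage estimator of Gardner (2022), also developed as an imputation estimator by Borusyak, Jaravel and Spiess (2024), fits unit and period effects to the untreated observations and then removes them from the treated ones. Gardner remarks that the first stage is free of sample-selection bias because treatment status is a function of group and period. That argument takes group membership to be unrelated to the shocks. But workers enter training after their earnings fall, and states pass laws after bad years. Each unit then leaves the first-stage sample at a date that depends on its own errors.

This dependence is known as feedback. With a constant treatment effect, it can be handled by using lagged variables as instruments (Arellano and Bond, 1991). With heterogeneous effects, average effects need not be identified (Chamberlain, 2022). In his recent survey, Bonhomme (2026) calls for methods that allow both feedback and the heterogeneity permitted by the new difference-in-differences estimators.

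In this paper, I provide such a method for staggered adoption. The number of periods is fixed, treatment effects are unrestricted, and adoption may depend in any way on the unit effect and on past shocks. I assume that, given the observed past, each shock has mean zero and is uncorrelated with the unit effect. There are three results.

The first is a complete description of what the data identify (Theorem \ref{thm:set}). A path of period effects is consistent with the model exactly when it passes an explicit backward recursion in observed conditional means and covariances. The identified set for each average treatment effect is a closed, bounded interval.

The second is a condition for point identification (Theorem \ref{thm:point}). Consider the probability of adopting in period $t+1$, assessed before the period-$t$ outcome is realized. With bounded and nondegenerate conditional variances, the average effect on the treated is point identified if and only if this probability comes arbitrarily close to zero at every date. Thus overlap, which matching methods require, is the obstacle here. Lagged outcomes can supply the needed variation, so an external instrument is not required.

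The third is an estimator (Theorems \ref{thm:finite} and \ref{thm:rate}). At each date, rank units by a predetermined score, and go down the list until reaching an adopter. The $J$ units passed along the way are the controls. For every feedback rule and sample size, the expectation of $J$ times the squared error of their mean outcome change is at most twice a bound on the conditional variance of one untreated change. If the score orders the adoption probabilities correctly and second moments are bounded, no estimator has a better worst-case rate, even one that knows the distribution of those probabilities. In a Gaussian version of the selection model of Ashenfelter and Card (1985), the rate with $N$ units is $N^{-R^2/2+o(1)}$, where $R^2$ is the predictable share of the variance of the outcome that triggers adoption. The usual two-stage estimator is inconsistent in that model, already with one adoption date.

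The closest earlier work is Lee (2026), who bounds features of dynamic random-coefficient models. His closed-form bounds use finitely many unconditional moments, and his general characterization is an infinite-dimensional linear program (see also Botosaru, Loh and Muris, 2026). I borrow his insight that orthogonality between errors and unit effects yields a quadratic inequality. What I add is an explicit solution for the conditional restrictions under staggered adoption, and the results on point identification and estimation. Ghanem, Sant'Anna and W\"uthrich (2022) and Marx, Tamer and Tang (2024) study which forms of selection are compatible with parallel trends. Botosaru and Liu (2026) and Ban, Chen and K\'edagni (2026) obtain identification by restricting the feedback or selection process. Arkhangelsky and Hirshberg (2023) use many pre-treatment periods.

Relying on units whose selection is nearly certain is the idea of identification at infinity (Chamberlain, 1986; Heckman, 1990), and intersecting bounds across instrument values follows Manski (1990). Estimators of this kind usually involve a trimming sequence and converge slowly (Andrews and Schafgans, 1998; Khan and Tamer, 2010). Stopping at the first adopter replaces the trimming sequence. I do not know of an earlier use of this rule.

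I describe the problem in Section \ref{sec:mot} and study identification in Section \ref{sec:id}. Section \ref{sec:est} presents the estimator, Section \ref{sec:ex} works through an example, and Section \ref{sec:con} concludes. Proofs are in Appendix A.

\section{Motivation}\label{sec:mot}

\subsection{The problem with the first stage}

A unit is observed in periods $t=1,\dots,T$. It is untreated for the first $\tau\in\{1,\dots,T\}$ periods, and $D_t=1(t>\tau)$ is its treatment status. Assume that $0<P(\tau=T)<1$, and let $A_t=\{D_t=0\}$. The observed outcome $Y_t$ equals the untreated potential outcome $Y_t(0)$ on $A_t$, and
\begin{equation}\label{eq:model}
Y_t(0)=\lambda+\gamma_t+\varepsilon_t .
\end{equation}
Here $\lambda$ is a random unit effect and the $\gamma_t$ are constants, with $\gamma_1=0$. Outcomes, unit effects and errors have finite variances. Write $\delta_t=\gamma_{t+1}-\gamma_t$ and $\delta=(\delta_1,\dots,\delta_{T-1})$.

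The usual justification for the two-stage estimator is that $E(\varepsilon_t\mid\tau)=0$. This fails if a low value of $\varepsilon_t$ prompts adoption at $t+1$. The remaining units then have high values of $\varepsilon_t$, and the first stage mistakes their reversion to the mean for a period effect.

Let $H_1\subset\dots\subset H_T$ be $\sigma$-fields generated by observed variables. The history $H_t$ includes $D_1,\dots,D_t$ and $Y_1,\dots,Y_{t-1}$, and may include predetermined covariates. Write $E_t$, $\Var_t$ and $\Cov_t$ for moments given $H_t$. Sequential exogeneity is the assumption that
\begin{equation}\label{eq:seq}
E(\varepsilon_t\mid H_t,\lambda,\varepsilon_1,\dots,\varepsilon_{t-1})=0\quad\text{for all }t.
\end{equation}
It allows $D_{t+1}$ to depend arbitrarily on $\lambda$ and $\varepsilon_1,\dots,\varepsilon_t$. It rules out serial correlation and advance knowledge of shocks. The identification analysis uses two of its implications:
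\begin{equation}\label{eq:mom}
E_t(\varepsilon_t)=0,\qquad E_t(\lambda\varepsilon_t)=0\quad\text{for all }t.
\end{equation}

\subsection{Estimands}

The overall average effect of the treatment on the treated is
\begin{equation}\label{eq:att}
\beta=\frac{\sum_t E[Y_t-Y_t(0)]}{\sum_t E(D_t)}
=\frac{\sum_t E(Y_t-Y_1)-\sum_{t<T}(T-t)\delta_t}{\sum_t E(D_t)},
\end{equation}
where the second equality uses $E(\varepsilon_t)=0$.

Event studies average the effects $\beta_{gt}=E[Y_t-Y_t(0)\mid\tau=g]$ for $t>g$. By \eqref{eq:mom}, the variables $\varepsilon_g1(\tau\ge g)$, $\varepsilon_{g+1}1(\tau>g)$ and $\varepsilon_t1(\tau=g)$ all have mean zero. It follows that
\begin{equation}\label{eq:gt}
\beta_{gt}=E(Y_t-Y_g\mid\tau=g)-(\gamma_t-\gamma_g)
+\frac{E[(Y_{g+1}-Y_g-\delta_g)1(\tau>g)]}{P(\tau=g)}.
\end{equation}
The last term equals $E(\varepsilon_g\mid\tau=g)$, the adopters' pre-treatment dip. Each of these estimands is therefore an affine function of $\delta$ with identified coefficients. The whole difficulty lies in the first stage.

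\section{Identification}\label{sec:id}

\subsection{The identified set}

A vector $\delta$ belongs to the identified set if, on some extension of the probability space of the observed data, there are square-integrable $\lambda$ and $\varepsilon_t$ that satisfy \eqref{eq:model} and \eqref{eq:mom}, with $Y_t=Y_t(0)$ on $A_t$.

All of the following quantities are functions of the history, defined on $A_t$. Let
\[
\pi_t=P(D_{t+1}=1\mid H_t),\qquad V_t=\Var_t(Y_t).
\]
I call $\pi_t$ the \emph{advance hazard}, since it is assessed before $Y_t$ is seen. A superscript 0 denotes further conditioning on $D_{t+1}=0$ (the stayers), and a superscript 1 on $D_{t+1}=1$ (the adopters). Wherever the conditioning is possible, define
\begin{gather*}
m_t=E_t^0(Y_{t+1}-Y_t),\qquad \Delta_t=E_t^1(Y_t)-E_t^0(Y_t),\qquad v_t=\Var_t^1(Y_t),\\
c_t=\Cov_t^0(Y_t,Y_{t+1}),\qquad f_t=\Var_t^0(E_{t+1}Y_{t+1}).
\end{gather*}
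None of these involves a treated outcome.

Given a candidate $\delta$, work backward from $t=T$. At each history in $A_t$, check a requirement and then define an interval $[\ul_t,\uu_t]$:
\begin{enumerate}
\item[(i)] If $t=T$ or $\pi_t=1$, there is no requirement, and $[\ul_t,\uu_t]=[0,V_t]$.
\item[(ii)] If $\pi_t=0$, require $\delta_t=m_t$ and $E_t^0(\ul_{t+1})\le c_t-f_t\le E_t^0(\uu_{t+1})$. Set $\ul_t=\uu_t=c_t$.
\item[(iii)] If $0<\pi_t<1$, put $y_t=(m_t-\delta_t)/\pi_t$ and
\begin{align*}
Q_t&=\pi_tv_t/4+(1-\pi_t)[c_t-f_t-E_t^0(\ul_{t+1})]+\pi_t(1-\pi_t)y_t(\Delta_t-y_t),\\
z_t&=\pi_tv_t/2+(1-\pi_t)c_t+\pi_t(1-\pi_t)\Delta_t(\Delta_t-y_t).
\end{align*}
Require $Q_t\ge0$. The endpoints of the interval are $z_t\pm\sqrt{\pi_tv_tQ_t}$.
\end{enumerate}

\begin{theorem}\label{thm:set}
Under \eqref{eq:model} and \eqref{eq:mom}, $\delta$ belongs to the identified set if and only if the requirements above hold almost surely at every date. This set is convex and compact. The identified sets for $\beta$ and each $\beta_{gt}$ are its images under \eqref{eq:att} and \eqref{eq:gt}, and are closed, bounded intervals.
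\end{theorem}

The quantity $y_t$ is the part of the outcome gap $\Delta_t$ that the candidate attributes to transitory shocks. A value far outside the range from 0 to $\Delta_t$ makes $\lambda$ and $\varepsilon_t$ negatively correlated between adopters and stayers. Since they are uncorrelated overall, a positive covariance within these groups must offset this. The inequality $Q_t\ge0$ says that the observed outcomes leave room for such a covariance. The interval $[\ul_t,\uu_t]$ passes the feasible values of $\Var_t(\lambda)$ back to the preceding date.\footnote{Sharpness refers to \eqref{eq:mom}. Under the stronger assumption \eqref{eq:seq}, the bounds remain valid but need not be sharp.}

For example, take $T=2$ with no covariates, and let DD be the classical difference in differences. Then $\beta=\mathrm{DD}+y_1$, and the sharp bounds on $\beta$ are
\[
\mathrm{DD}+\frac{\Delta_1}{2}\ \pm\ \sqrt{\frac{\Delta_1^2}{4}+\frac{c_1-f_1}{\pi_1}+\frac{v_1}{4(1-\pi_1)}} .
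\]

\subsection{Point identification}

With more periods, the same $\delta_t$ must pass the test at every history. Histories at which few units adopt are especially informative. Indeed, $m_t-\delta_t=\Cov_t(\varepsilon_t,D_{t+1})/(1-\pi_t)$, and \eqref{eq:mom} gives $\Var_t(\varepsilon_t)\le V_t$. Hence, wherever $\pi_t<1$,
\begin{equation}\label{eq:simple}
|m_t-\delta_t|\le\sqrt{V_t\pi_t/(1-\pi_t)} .
\end{equation}

\begin{theorem}\label{thm:point}
Assume \eqref{eq:model} and \eqref{eq:mom}. Fix $t<T$, and suppose that $V_t$ is bounded on $A_t$.
\begin{enumerate}
\item[(a)] If the essential infimum of $\pi_t$ on $A_t$ is zero, then $\delta_t$ is point identified.
\item[(b)] Suppose also that the covariance matrix of $(\lambda,Y_t)$ among adopters, given $H_t$, has eigenvalues bounded away from zero on $A_t\cap\{\pi_t>0\}$. If the essential infimum is positive, then every sufficiently small change in $\delta_t$ alone leaves $\delta$ in the identified set.
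\end{enumerate}
If both variance conditions hold for all $t<T$, then $\beta$ is point identified if and only if the essential infimum is zero for all $t<T$. In that case every $\beta_{gt}$ is point identified as well.
\end{theorem}

The condition in (a) concerns only observed variables. It holds trivially at dates when nobody adopts. At other dates, it allows every unit to have a positive chance of adopting.

\section{A two-stage approach}\label{sec:est}

Suppose that we observe a random sample of $N$ units. For each $t<T$, choose an $H_t$-measurable score $W_t$ that is finite on $A_t$ and equals $-\infty$ otherwise. High scores should indicate that adoption is unlikely. If bad outcomes prompt adoption, the average of $Y_1,\dots,Y_{t-1}$ is a natural choice. The score must not use $Y_t$. The procedure is:
\begin{enumerate}
\item For each $t<T$, sort the units by decreasing $W_{it}$, breaking ties by unit index. Let $J_t$ be the number that precede the first unit with $D_{i,t+1}=1$, with $J_t=N$ if there is no such unit. Let $\hat\delta_t$ be the mean of $Y_{i,t+1}-Y_{it}$ over these $J_t$ controls.\footnote{If $J_t=0$, average over all units with $D_{i,t+1}=0$. Empty averages, and the ratios below when no unit is treated, are set to zero.} Put $\hat\gamma_t=\sum_{s<t}\hat\delta_s$.
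\item Compute
\[
\hat\beta=\frac{\sum_i\sum_t(Y_{it}-Y_{i1}-\hat\gamma_t)}{\sum_i\sum_tD_{it}} .
\]
\end{enumerate}
The second stage regresses adjusted outcomes on treatment status, using a constant as the instrument. Event-study estimates come from substituting $\hat\delta$ and sample means into \eqref{eq:gt}.

\subsection{Inference}

Let $U_t=Y_{t+1}(0)-Y_t(0)-\delta_t$. The next result uses only the condition
\begin{equation}\label{eq:score}
E(U_t\mid W_t)=0,\qquad E(U_t^2\mid W_t)\le\sigma^2\quad\text{for all }t<T,
\end{equation}
whose first part follows from \eqref{eq:mom}. Let $\beta_N$ be the average of $Y_{it}-Y_{it}(0)$ over the treated observations in the sample, and let $\bar D=N^{-1}\sum_i\sum_tD_{it}$.

\begin{theorem}\label{thm:finite}
Let the $W_t$ be any observed scores that satisfy \eqref{eq:score}.
\begin{enumerate}
\item[(a)] For every $N$ and $t<T$, \ $E[J_t(\hat\delta_t-\delta_t)^2]\le2\sigma^2$.
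\item[(b)] For every $N$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\bar D\,|\hat\beta-\beta_N|\le\sigma\left[\frac{3(T-1)}{\alpha}\sum_{t<T}(T-t)^2\Big(\frac1{J_t}+\frac1N\Big)\right]^{1/2},
\]
where the right side is infinite if some $J_t=0$.
\item[(c)] Suppose also that $E(U_t^4\mid W_t)$ is bounded, that $E(U_t^2\mid W_t)$ is bounded away from zero, and that $J_t\to\infty$ in probability. Let $\hat s_t$ be the sample standard deviation of $Y_{i,t+1}-Y_{it}$ among the controls. Then $\sqrt{J_t}(\hat\delta_t-\delta_t)/\hat s_t$ converges in distribution to a standard normal.
\end{enumerate}
\end{theorem}

The controls are still a selected sample, since they are known not to have adopted. But the squared bias of each is at most $\sigma^2$ times its odds of adopting. The stopping rule ensures that these odds, summed over the controls, have expectation at most one. Selection bias is therefore of no larger order than $\sigma/\sqrt{J_t}$. A poor score yields a small $J_t$ and a wide interval, and the interval remains valid.

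Part (c) gives confidence intervals for the $\delta_t$ without knowledge of $\sigma$. Bonferroni's inequality and \eqref{eq:att} combine them with ordinary intervals for the two remaining population means to give an interval for $\beta$. Theorem \ref{thm:finite} also covers moving-average errors. If only $E(\varepsilon_t\mid H_{t-k})=0$ is assumed, scores based on $H_{t-k}$ still satisfy the first part of \eqref{eq:score}.\footnote{Histories dated before period 1 are taken to be trivial.}

\subsection{Optimality}

The first stage may discard most untreated observations. I now show that, under second-moment bounds, this costs nothing in the worst-case rate.

Let $q_t=P(D_{t+1}=1\mid W_t)$, and let $G_t$ be its distribution function given $A_t$. Fix any distributions $G=(G_1,\dots,G_{T-1})$ on $[0,1]$ whose means are below one and not all zero. Let $\mathcal P(G,\sigma)$ be the class of joint distributions of outcomes, covariates and scores such that:
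\begin{itemize}
\item \eqref{eq:model}, \eqref{eq:seq} and \eqref{eq:score} hold, and $E[(Y_t-Y_t(0))^2]\le\sigma^2$ for all $t$;
\item $W_t$ is $H_t$-measurable, finite on $A_t$ and $-\infty$ otherwise;
\item $q_t$ is a nonincreasing function of $W_t$, with distribution $G_t$ given $A_t$.
\end{itemize}
Define
\begin{equation}\label{eq:rate}
d_{tN}=\inf\{d>0:\ Nd^2\,G_t(d^2)\ge1\},\qquad d_N=\max_{t<T}d_{tN}.
\end{equation}
These numbers lie between $N^{-1/2}$ and 1.

\begin{theorem}\label{thm:rate}
For every such $G$ and every $\sigma>0$, the minimax rate for estimating $\beta$ over $\mathcal P(G,\sigma)$ is $\sigma d_N$, and $\hat\beta$ attains it:
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \sup_{\mathcal P(G,\sigma)}P(|\hat\beta-\beta|>M\sigma d_N)=0$.
\item[(b)] There is a constant $c>0$, depending only on $T$, such that for every $N$ and every estimator $\tilde\beta$, which may depend on $G$ and $\sigma$,
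\[
\sup_{\mathcal P(G,\sigma)}P(|\tilde\beta-\beta|\ge c\,\sigma d_N)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

Formula \eqref{eq:rate} has three regimes. If every $G_t$ has an atom at zero, the rate is $N^{-1/2}$. If every $G_t$ has mass arbitrarily near zero, but some $G_t$ has no atom there, then $d_N$ tends to zero more slowly. If some $G_t$ is supported away from zero, no estimator is uniformly consistent, even under full sequential exogeneity. The estimator uses neither $G$ nor $\sigma$, so the researcher need not know which regime applies.

\section{An example}\label{sec:ex}

Let $\lambda$ and the $\varepsilon_t$ be independent centered normals with variances $\rho$ and $1-\rho$, where $0<\rho<1$. Fix $2\le t_0<T$. In the spirit of Ashenfelter and Card (1985), a unit adopts just after the first date $t\ge t_0$ at which its outcome falls below a threshold. The researcher does not know that this is the rule.

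Suppose first that adoption can occur only just after $t_0$, and that the threshold is the median. The usual two-stage estimator then has asymptotic bias
\[
\frac{E(\varepsilon_{t_0}\mid\text{stay})-E(\varepsilon_{t_0}\mid\text{adopt})}{t_0}=\frac{4\phi(0)(1-\rho)}{t_0}>0,
\]
where $\phi$ is the standard normal density.

Now allow any finite thresholds from $t_0$ onward, and use the average of past outcomes as the score. Let $w$ be the standardized average of $Y_1(0),\dots,Y_{t-1}(0)$. Its squared correlation with $Y_t(0)$ is
\[
R_t^2=\frac{\rho^2}{\rho+(1-\rho)/(t-1)} .
\]
The event $A_t$ is determined by these past outcomes. So on $A_t$, for $t\ge t_0$, we have $V_t=1-R_t^2$ and
\[
\pi_t=q_t=\Phi\big((k_t-R_tw)/(1-R_t^2)^{1/2}\big)
\]
for a constant $k_t$. Deviations of past outcomes from their average are independent of $w$, so $P(A_t\mid w)\to1$ as $w\to\infty$. The advance hazard thus has essential infimum zero, and Theorem \ref{thm:point}(a) shows that $\beta$ and every $\beta_{gt}$ are point identified.

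Since $\log\Phi(-x)\sim-x^2/2$, we also have $G_t(u)=u^{(1-R_t^2)/R_t^2+o(1)}$ as $u\to0$. As $R_t^2$ increases with $t$, \eqref{eq:rate} gives
\[
d_N=N^{-R_{t_0}^2/2+o(1)} .
\]
With $\rho=0.8$ and five pre-treatment periods, the exponent is about $0.38$. With one adoption date, the same calculation applies to any selection index that is jointly normal with the score and positively but imperfectly correlated with it. The index may load directly on $\lambda$ and on shocks that the researcher never sees.\footnote{The rate is optimal over $\mathcal P(G,\sigma)$. A researcher willing to assume normality, or light tails, may be able to do better.}

\section{Conclusion}\label{sec:con}

When adoption responds to past outcomes, the first stage of two-stage differences in differences is fit to a selected sample. Under sequential exogeneity, that sample still bounds the period effects, and with them the average effects of the treatment. With bounded conditional variances, it identifies them whenever some histories make adoption arbitrarily unlikely at each date. Restricting the first stage to units ranked ahead of the first adopter recovers these effects at the minimax rate, provided that the ranking is correct and second moments are bounded. The method is best suited to panels with many units in which adoption is partly predictable, and the counts $J_t$ show how much information a given sample provides.

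\section*{Appendix A: Proofs}

\subsection*{The identified set (Theorem \ref{thm:set})}

Fix $\delta$. Say that $\lambda$ \emph{fits from $t$} if it is square integrable on $A_t$ and, for each $s\ge t$,
\begin{equation}\label{eq:fit}
E_s(\lambda)=E_s(Y_s)-\gamma_s,\qquad \Var_s(\lambda)=\Cov_s(\lambda,Y_s)\qquad\text{on }A_s .
\end{equation}
On $A_s$, this is equivalent to \eqref{eq:mom}. Off $A_s$, we are free to set $\varepsilon_s=0$. So $\delta$ is in the identified set exactly when some $\lambda$ fits from 1. Write $u_s=\Var_s(\lambda)$. By Cauchy--Schwarz, \eqref{eq:fit} implies $0\le u_s\le V_s$.

Adjoin to the data an independent variable $\xi$ that equals $\pm1$ with equal probabilities. I prove two claims by backward induction on $t$.
\begin{enumerate}
\item[(N)] If $\lambda$ fits from $t$, the requirements hold at all dates $s\ge t$, and $u_t\in[\ul_t,\uu_t]$.
\item[(S)] If those requirements hold, then for every $H_t$-measurable $u\in[\ul_t,\uu_t]$ there is a function $\lambda$ of the data and $\xi$ that fits from $t$ and has $u_t=u$.
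\end{enumerate}
Claim (S) implies $0\le\ul_t\le\uu_t\le V_t$, so the expectations in the next step of the recursion exist. The three cases are $H_t$-measurable and can be treated separately. In each construction, $E_t(\lambda^2)=(E_tY_t-\gamma_t)^2+u$ with $u\le V_t$, which gives square integrability.

{\em Case (i).} Claim (N) was just shown. For (S), write $u=\theta V_t$ with $\theta\in[0,1]$, and take
\[
\lambda=E_tY_t-\gamma_t+\theta(Y_t-E_tY_t)+\sqrt{\theta(1-\theta)V_t}\,\xi .
\]

In the other cases there are stayers. If $\lambda$ fits from $t+1$, conditioning first on $H_{t+1}$ gives
\begin{equation}\label{eq:stay}
E_t^0(\lambda)=E_t^0(Y_{t+1})-\gamma_{t+1},\quad \Cov_t^0(\lambda,Y_t)=c_t,\quad \Var_t^0(\lambda)=f_t+E_t^0(u_{t+1}).
\end{equation}

{\em Case (ii).} By \eqref{eq:stay}, condition \eqref{eq:fit} at $t$ says that $\delta_t=m_t$ and $u_t=c_t=f_t+E_t^0(u_{t+1})$. This gives (N). For (S), choose a convex combination $u_{t+1}$ of $\ul_{t+1}$ and $\uu_{t+1}$, with an $H_t$-measurable weight, such that $E_t^0(u_{t+1})=c_t-f_t$. Then apply (S) at $t+1$.

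{\em Case (iii).} Drop the subscript $t$ from $\pi,\Delta,y,v,c,f,Q$ and $z$. Let $x=E_t^1(\lambda)-E_t^0(\lambda)$. By \eqref{eq:stay}, $E_t(\lambda)=E_t^0(Y_t)-\gamma_t+\pi(y+x)$. The first equation in \eqref{eq:fit} is therefore equivalent to $x=\Delta-y$.

Projecting $\lambda$ on $Y_t$ among adopters, write $\Cov_t^1(\lambda,Y_t)=\theta v$ and $\Var_t^1(\lambda)=\theta^2v+r$, with $r\ge0$. The law of total covariance gives
\begin{align}
\Cov_t(\lambda,Y_t)&=(1-\pi)c+\pi\theta v+\pi(1-\pi)x\Delta,\label{eq:cov}\\
\Var_t(\lambda)&=(1-\pi)[f+E_t^0(u_{t+1})]+\pi(\theta^2v+r)+\pi(1-\pi)x^2.\label{eq:var}
\end{align}
When $x=\Delta-y$, these are equal if and only if
\begin{equation}\label{eq:square}
\pi[v(\theta-1/2)^2+r]=Q-(1-\pi)E_t^0(u_{t+1}-\ul_{t+1}),
\end{equation}
and their common value is then $u_t=z+\pi v(\theta-1/2)$. Since $u_{t+1}\ge\ul_{t+1}$, equation \eqref{eq:square} implies $Q\ge0$ and $(u_t-z)^2\le\pi vQ$. This is (N).

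For (S), define $\lambda$ for the stayers by applying (S) at $t+1$ with $u_{t+1}=\ul_{t+1}$. Put $\theta=1/2+(u-z)/(\pi v)$, or $\theta=1/2$ if $v=0$. Put $r=Q/\pi-v(\theta-1/2)^2$, which is nonnegative. For the adopters, set
\[
\lambda=E_t^0(\lambda)+\Delta-y+\theta(Y_t-E_t^1Y_t)+\sqrt r\,\xi .
\]
Then $x=\Delta-y$, equation \eqref{eq:square} holds, and $u_t=u$. The induction is complete.

{\em Convexity and compactness.} Suppose that the set of $\delta$ passing the requirements after date $t$ is convex, and that on it $\ul_{t+1}$ is convex and $\uu_{t+1}$ is concave. Then $Q_t$ is concave and $z_t$ is affine. So the requirements at $t$ preserve convexity of the set, $\ul_t$ is convex, and $\uu_t$ is concave. Convexity follows by induction.

If a sequence in the identified set converges, backward induction and dominated convergence, with bound $V_{t+1}$, show that the terms in the recursion converge almost surely. The limit therefore passes every requirement. Finally, $P(\tau=T)>0$ implies that $\pi_t<1$ with positive probability on $A_t$, so \eqref{eq:simple} bounds each $\delta_t$. \qed

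\subsection*{Point identification (Theorem \ref{thm:point})}

By \eqref{eq:simple}, two admissible values of $\delta_t$ differ by at most $2\sqrt{V_t\pi_t/(1-\pi_t)}$ almost surely on $A_t\cap\{\pi_t<1\}$. This proves (a).

For (b), start from the true $\lambda$ and add $e$ to $\delta_t$. Replace $\lambda$ by $\lambda-e$ on $A_{t+1}$, which preserves \eqref{eq:fit} at all dates after $t$. Leave $\lambda$ unchanged where $\tau<t$ or $\pi_t=1$. For the remaining adopters at $t$, make the following changes to the conditional moments of $\lambda$, in the notation of case (iii):
\begin{itemize}
\item add $e(1-\pi)/\pi$ to its mean, so that $x$ becomes $x+e/\pi$;
\item subtract $(1-\pi)\Delta e/\pi$ from its covariance with $Y_t$;
\item subtract $(1-\pi)(2xe/\pi+e^2/\pi^2)$ from its variance.
\end{itemize}
By \eqref{eq:cov} and \eqref{eq:var}, these changes leave $E_t(\lambda)$, $\Var_t(\lambda)$ and $\Cov_t(\lambda,Y_t)$ as they were.

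Both $\pi(1-\pi)\Delta^2$ and $\pi(1-\pi)x^2$ are at most $V_t$, and $\pi$ is bounded away from zero. So the changes are uniformly $O(|e|)$. For small $e$, the adopters' covariance matrix stays positive definite, and the new moments are attained by an affine function of $Y_t$ and $\xi$. Thus \eqref{eq:fit} holds at $t$. At earlier dates, \eqref{eq:fit} depends on the values of $\lambda$ on $A_t$ only through $E_t(\lambda)$ and $E_t(\lambda^2)$, which are unchanged. This proves (b).

The last statement follows because every $\delta_t$ has a nonzero coefficient in \eqref{eq:att}. \qed

\subsection*{Inference (Theorem \ref{thm:finite})}

{\em Part (a).} Fix $t$ and suppress it. Condition on all the scores, and number the units in ranked order. Let $I_i=D_{i,t+1}$ and $q_i=P(I_i=1)$. The pairs $(U_i,I_i)$ are independent. For $q_i<1$, let $o_i=q_i/(1-q_i)$ and $\mu_i=E(U_i\mid I_i=0)$. By \eqref{eq:score},
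\[
|\mu_i|=\frac{|\Cov(U_i,I_i)|}{1-q_i}\le\sigma\sqrt{o_i},\qquad E(U_i^2\mid I_i=0)\le\sigma^2(1+o_i).
\]
Given $J=j\ge1$, the variables $U_1,\dots,U_j$ are independent, each with its distribution given $I_i=0$. Their average is $\hat\delta-\delta$, and
\[
E\Big[\Big(\sum_{i\le j}U_i\Big)^2\,\Big|\,J=j\Big]
\le\sigma^2\Big[j+\Big(\sum_{i\le j}\sqrt{o_i}\Big)^2\Big]
\le\sigma^2j\Big(1+\sum_{i\le j}o_i\Big).
\]
Let $\Lambda=\sum_{i\le J}o_i$. Since $o_iP(J\ge i)=q_iP(J\ge i-1)=P(J=i-1)$,
\begin{equation}\label{eq:odds}
E(\Lambda)=\sum_{i:\,q_i<1}o_iP(J\ge i)\le1 .
\end{equation}
Hence $E[J(\hat\delta-\delta)^2]\le\sigma^2[1+E(\Lambda)]\le2\sigma^2$.

{\em Part (b).} Let $\bar U_t$ be the mean of $U_{it}$ over all $N$ units. When $\bar D>0$,
\begin{equation}\label{eq:error}
\bar D(\hat\beta-\beta_N)=\sum_{t<T}(T-t)[\bar U_t-(\hat\delta_t-\delta_t)].
\end{equation}
By (a), $\sum_{t<T}[N\bar U_t^2+J_t(\hat\delta_t-\delta_t)^2]$ has mean at most $3(T-1)\sigma^2$. Apply Markov's inequality to this sum and Cauchy--Schwarz to \eqref{eq:error}.

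{\em Part (c).} Let $K$ bound the conditional fourth moment from above, and let $k>0$ bound the conditional second moment from below. By \eqref{eq:odds}, $\Lambda=O_p(1)$. H\"older's inequality gives $|\mu_i|\le K^{1/4}o_i^{3/4}(1+o_i)^{1/4}$, and then
\[
\sum_{i\le J}|\mu_i|\le K^{1/4}\Lambda^{3/4}(J+\Lambda)^{1/4}=o_p(\sqrt J).
\]
Condition on the scores and $J$. Since $E(U_i^2\mid I_i=0)\ge k-\sqrt{Ko_i}$, the sum $B$ of the controls' variances satisfies
\[
kJ-\sqrt{KJ\Lambda}-\sigma^2\Lambda\le B\le\sigma^2(J+\Lambda).
\]
The sum of their fourth moments is at most $K(J+\Lambda)$. The conditional Lyapunov ratio is therefore $O_p(1/J)$, and $\sum_{i\le J}U_i/\sqrt B$ is asymptotically standard normal. By Chebyshev's inequality, $\sum_{i\le J}U_i^2=B+O_p(\sqrt J)$, so $J\hat s^2/B\to1$ in probability. \qed

\subsection*{The upper bound (Theorem \ref{thm:rate}(a))}

The distribution of $\tau$ is determined by $G$. Let $S=P(\tau=T)$. Fix $t$, write $d=d_{tN}$, take $M\ge2/S$, and put $x=1/(Md^2)$. By Theorem \ref{thm:finite}(a),
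\[
P(J_t\ge x,\ |\hat\delta_t-\delta_t|>M\sigma d)\le2/M .
\]

Suppose that $x>1$. By right continuity, $Nd^2G_t(d^2)\ge1$. So the number of units in $A_t$ with $q_t\le d^2$ is binomial with mean at least $S/d^2=SMx\ge2x$. By Chebyshev's inequality, it is below $x$ with probability at most $4/(SM)$. By monotonicity, these units are ranked ahead of all others. If there are at least $x$ of them, the chance that one of the first $\lceil x\rceil$ adopts is at most $2xd^2=2/M$. Hence $P(J_t<x)\le4/(SM)+2/M$.

Suppose instead that $x\le1$. Then $J_t<x$ means that $J_t=0$, and the estimator averages over all stayers. There are none with probability at most $(1-S)^N$. Given that there are some, their average has mean squared error at most $E(U_t^2\mid A_{t+1})\le\sigma^2/S$. Its error thus exceeds $M\sigma d$ with probability at most $1/(SM^2d^2)\le1/(SM)$.

In both cases,
\[
P(|\hat\delta_t-\delta_t|>M\sigma d_{tN})\le8/(SM)+(1-S)^N .
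\]
Uniformly over the class, $\bar D$ converges in probability to a positive constant, and Chebyshev's inequality shows that $\bar U_t$ and $\beta_N-\beta$ are $O_p(\sigma N^{-1/2})$. Since $d_N\ge N^{-1/2}$, the result follows from \eqref{eq:error}. \qed

\subsection*{The lower bound (Theorem \ref{thm:rate}(b))}

The proof uses the two-point method (Tsybakov, 2009) and the device of mixing distributions with matching moments (Lepski, Nemirovski and Spokoiny, 1999). Constants $C$ depend only on $T$. Choose $t$ with $d_{tN}=d_N=d$. For a small $\kappa>0$ depending only on $T$, put
\[
e=\kappa d,\qquad \theta=\kappa d^2,\qquad a=d^2/4 .
\]
By \eqref{eq:rate}, $NaG_t(a)<1$.

{\em Two mixing distributions.} Let $\ell_0,\dots,\ell_t$ be the values at $\theta$ of the Lagrange basis polynomials for the nodes $0,1/t,\dots,1$. Then $p(\theta)=\sum_k\ell_kp(k/t)$ for every polynomial $p$ of degree at most $t$, and $|1-\ell_0|+\sum_{k\ge1}|\ell_k|\le C\theta$. Take $\kappa$ small enough that $\theta<1/t$ and $\ell_0>0$. Write $[r]$ for a point mass at $r$, let $Z=1+\sum_{k\ge1}\ell_k^-$, and define
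\[
\nu_0=\frac1Z\Big(\ell_0[0]+\sum_{k\ge1}\ell_k^+[k/t]\Big),\qquad
\nu_1=\frac1Z\Big([\theta]+\sum_{k\ge1}\ell_k^-[k/t]\Big).
\]
These are probability distributions with the same moments through order $t$. Their mean is at most $C\theta$.

{\em Two models.} In both models $j=0,1$, there are independent observed baseline covariates $\Pi_s\sim G_s$, and $W_s=-\Pi_s$ on $A_s$. At each date $s\ne t$, a unit in $A_s$ adopts with probability $\Pi_s$, using an independent coin. Treated outcomes are zero. For $s>t$, the errors are independent standard normals. For $s\le t$, $\gamma_s=0$. For $s>t$, $\gamma_s=e$ in model 0 and $\gamma_s=0$ in model 1.

If $\Pi_t\le a$, set $\lambda=\varepsilon_1=\dots=\varepsilon_t=0$, and decide adoption at date $t$ by a coin with probability $\Pi_t$.

If $\Pi_t>a$, draw $R\sim\nu_j$. Given $R$, draw independent Bernoulli variables $B_1,\dots,B_t$ with mean $R$. Set $\lambda=R/d$, and $Y_s(0)=B_s/d$ for $s\le t$. Let $F_j$ be the event that $R=j\theta$ and all the $B_s$ are zero. Its probability $w_j$ is $\ell_0/Z$ in model 0 and $(1-\theta)^t/Z$ in model 1. For small $\kappa$, we have $w_j\ge1-C\theta\ge1-a>1-\Pi_t$. On $F_j$, a unit in $A_t$ stays untreated with probability $(1-\Pi_t)/w_j$. Off $F_j$, it adopts.

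{\em Membership in the class.} The $B_s$ are conditionally independent with mean $R$, and they affect no treatment status before $D_{t+1}$. So \eqref{eq:seq} holds. Given the covariates, the hazard at every date $s$ is $\Pi_s$. Hence $q_s=\Pi_s$ is nonincreasing in $W_s$ and has distribution $G_s$ given $A_s$.

For $s\le t$, the variance of $\varepsilon_s$ given the covariates and $D_1,\dots,D_t$ is at most $E(R)/d^2\le C\kappa$. The same bound applies to $E(\lambda^2)$. Later errors are standard normal and independent of the past. So the second moments in the definition of $\mathcal P$ are at most $C$. Multiplying all outcomes by $\sigma/\sqrt C$ places both models in $\mathcal P(G,\sigma)$. I continue with the unscaled outcomes.

{\em Distance between the models.} If $\Pi_t>a$, the observed data have the same distribution in both models. The law of $(B_1,\dots,B_t)$ is the same because the moments match. In both, a fraction $1-\Pi_t$ of units stay at date $t$, and all of them have $B_1=\dots=B_t=0$. In both, the stayers have $\lambda+\gamma_s=e$ for $s>t$.

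If $\Pi_t\le a$, the models differ only by a shift of $e$ in at most $T$ standard normal observations. The Kullback--Leibler divergence between the two samples is therefore at most $NG_t(a)Te^2/2\le2T\kappa^2$. By Pinsker's inequality, their total variation distance is at most $\kappa\sqrt T$, which is at most $1/2$ for small $\kappa$.

{\em Distance between the estimands.} The two models have the same $E(Y_s)$ for $s\le t$. For $s>t$, the mean in model 0 is larger by $eP(\Pi_t\le a,\,A_s)$. By \eqref{eq:att}, the values of $\beta$ differ in absolute value by
\[
\frac{e\sum_{s>t}[1-P(\Pi_t\le a,\,A_s)]}{\sum_sE(D_s)}\ge\frac{eP(D_T=1)}{TP(D_T=1)}=\frac eT .
\]
For any estimator, the probabilities of an error of at least $e/(2T)$ in the two models sum to at least one minus the total variation distance. One of them is thus at least $1/4$. Rescaling completes the proof. \qed

\section*{References}
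\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, D. W. K. and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies} 65, 497--517.

Arellano, M. and S. Bond (1991). Some tests of specification for panel data. \emph{Review of Economic Studies} 58, 277--297.

Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Ashenfelter, O. and D. Card (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. \emph{Review of Economics and Statistics} 67, 648--660.

Ban, K., Z. Chen and D. K\'edagni (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.

Bonhomme, S. (2026). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

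Borusyak, K., X. Jaravel and J. Spiess (2024). Revisiting event-study designs: Robust and efficient estimation. \emph{Review of Economic Studies} 91, 3253--3285.

Botosaru, I. and L. Liu (2026). Event studies with feedback. arXiv:2601.05493.

Botosaru, I., I. Loh and C. Muris (2026). An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference. arXiv:2609.32076.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.

Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

Gardner, J. (2022). Two-stage differences in differences. arXiv:2207.05943.

Ghanem, D., P. H. C. Sant'Anna and K. W\"uthrich (2022). Selection and parallel trends. arXiv:2203.09001.

Heckman, J. (1990). Varieties of selection bias. \emph{American Economic Review} 80(2), 313--318.

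Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80(2), 319--323.

Marx, P., E. Tamer and X. Tang (2024). Parallel trends and dynamic choices. \emph{Journal of Political Economy Microeconomics} 2(1).

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\endgroup
\end{document}
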